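# Learning without Recall with Finitely Many Opinions: The Two-State Error Exponent of Directed Circles

Claude

*Autonomous unpublished manuscript*

*Abstract*—Memoryless agents on a directed circle can learn an unknown state by applying Bayes' rule to a neighbor's belief, but the beliefs that they pass along need unbounded precision. We determine how accurate they can be when each belief is replaced by one of $m$ opinions. Signals are conditionally independent and have finite, full support. Update rules are time-invariant, and may be randomized and differ between agents. Performance is the long-run error probability of the worst agent in the worst state. For two states and $m\geq3$, the optimal error is $1/(1+e^{E})$, where $E$ equals $\frac12[(m-2)A+\Delta]$ up to an additive term of at most $3(m-1)L$, whatever the length of the circle. Here $L$ and $A$ are the largest absolute log-likelihood ratios of a single signal and of one round of pooled signals, and $\Delta$ is an explicit term that depends on the seating order. For long circles of identical agents with symmetric signals, the upper bound on $E$ is less than half of the one given by the Hellman–Cover theorem. For $K$ states and $m\geq 2K+1$, we find the order of the exponent on long circles whose pooled information grows linearly with their length.

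## I. Introduction & Background

Suppose that $n$ agents sit around a circle and receive streams of private signals about an unknown state. Each hears only the agent before her and remembers nothing from one period to the next. Rahimian and Jadbabaie [1] showed that such agents can still learn. It suffices that each one applies Bayes' rule to her latest signal, with her neighbor's latest belief as the prior. If the pooled signals identify the state, all beliefs converge to the truth, at $1/n$ times the rate of an observer who sees every signal. Memoryless updates for other networks are studied in [2], and the rates of related rules in [3], [4].

All these rules work with real-valued beliefs. On the circle it is the belief that does the remembering, since it carries the log-likelihood ratio of an ever longer list of signals. Protocols with finite communication, such as [5], move this burden to the agents' private memory. We ask how far the result of [1] can be pushed when neither resource is available, so that agents have no recall and can state only finitely many opinions.

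The closest earlier work is on hypothesis testing with finite memory, which is surveyed in [6]. Hellman and Cover [7] found the optimal long-run error of a time-invariant randomized machine with $m$ states. Deterministic and adversarial variants are treated in [8], [9]. Cover [10] and Koplowitz [11] showed that a few states suffice for vanishing error if the rule may vary freely with time. Such a rule is equivalent to an infinite path of agents, a setting studied further in [12], [13]. The circle lies between these cases, because an opinion that travels around it meets a periodic sequence of rules. The Hellman–Cover theorem applies if a whole lap is treated as one observation, but this ignores that the opinion is reduced to $m$ values after every agent. We know of no earlier result that determines the cost of these reductions.

We determine this cost for two states, up to an additive term in the error exponent that does not depend on $n$. The agents may have different signal structures, their rules are designed jointly, and all of them are required to be accurate. A central machine can use both the strongest evidence for a state and the strongest evidence against it. The circle can use only the larger of the two, except along a single arc. As a result the seating order matters, although it plays no role in [1]. Our construction combines the run tests of [10], [11] with the rarely abandoned extreme states of [7]. The main contribution is the proof that no rule does substantially better.

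Section II describes the model. Section III treats a single agent and gives the centralized benchmark. Section IV contains the construction, the matching bound, and the extensions to hybrid structures and to more than two states. Section V concludes.

## II. The Model

*Notation:* We write $[n]=\{1,\ldots,n\}$. Logarithms are natural and random variables are in boldface. The interval $(u,v)$ is empty if $v\leq u$, and $[u,v]$ is empty if $v<u$.

Agents are labeled by $[n]$, with labels read modulo $n$, and agent $i$ observes agent $i-1$. When $n=1$, the agent observes herself. The unknown state belongs to a finite set $\Theta$, and $\mathbb P_\theta$ denotes probability when the state is $\theta$.

### A. Signals

At each time $t\geq1$, agent $i$ receives a signal $\mathbf s_{i,t}$ from a finite set $\mathcal S_i$. Under $\mathbb P_\theta$ the signals are independent across agents and times, and $\mathbf s_{i,t}$ has law $\ell_i(\cdot\mid\theta)$. All the probabilities $\ell_i(s\mid\theta)$ are positive.

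Until Subsection IV-D we take $\Theta=\{0,1\}$. Put

$$\lambda_i(s)=\log\frac{\ell_i(s\mid1)}{\ell_i(s\mid0)},\qquad a_i=\max_s\lambda_i(s),\qquad b_i=-\min_s\lambda_i(s).$$

The nonnegative numbers $a_i$ and $b_i$ measure the strongest evidence that agent $i$ can receive for states $1$ and $0$. Let

$$A=\sum_{i}a_i,\qquad B=\sum_i b_i,\qquad L=\max_i\max\{a_i,b_i\}.$$

We assume $L>0$, and we name the states so that $A\geq B$. An *arc* is a possibly empty set of consecutive agents on the circle. Define

$$\Delta=\max_{\text{arcs }\mathcal J}\ \sum_{i\in\mathcal J}(b_i-a_i),\qquad \Gamma_m=(m-2)A+\Delta. \tag{1}$$

Then $0\leq\Delta\leq B$, and $\Delta=0$ if all agents have the same signal structure.

### B. Opinions

An *$m$-valued rule* gives each agent $i$ a fixed initial opinion $x_{i,0}\in[m]$, a stochastic kernel $f_i$ from $[m]\times\mathcal S_i$ to $[m]$, and a map $g_i:[m]\to\Theta$. At time $t\geq1$ she uses fresh private randomness to draw her opinion

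$$\mathbf x_{i,t}\sim f_i(\cdot\mid\mathbf x_{i-1,t-1},\mathbf s_{i,t}),$$

and she guesses that the state is $g_i(\mathbf x_{i,t})$. The inputs to this update are the same as in [1]. The *error* of the rule is

$$\max_{i\in[n]}\ \max_{\theta\in\Theta}\ \lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb P_\theta\{g_i(\mathbf x_{i,t})\neq\theta\}. \tag{2}$$

The limits exist because the vector of opinions is a finite Markov chain. Let $\epsilon_m$ be the infimum of (2) over all $m$-valued rules, and define the *exponent*

$$E_m=\log\frac{1-\epsilon_m}{\epsilon_m}.$$

We call each of the $n$ sequences $(\mathbf x_{i+t,t})_{t\geq0}$ a *relay*. A relay completes one lap of the circle every $n$ periods.

## III. The Case of a Single Agent

When $n=1$, a rule is a time-invariant randomized machine with $m$ states. For such a machine, with $m\geq2$, the theorem of Hellman and Cover [7] states that

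$$E_m=\tfrac12(m-1)(a_1+b_1). \tag{3}$$

See [9] for this minimax form. We use (3) for comparisons, but not in the proofs of Theorems 1 and 2.

### A. The Effect of One Update

Let $P$ and $Q$ be distributions on $[m]$ with the same support, viewed as the laws of an opinion in states $1$ and $0$. The *levels* of the pair are the numbers $\log(P(x)/Q(x))$, for $x$ in the support. Its *risk curve* is

$$r(u)=\sum_{x}\min\{P(x),e^uQ(x)\},\qquad u\in\mathbb R.$$

This is the least weighted error of a test based on the opinion, a standard tool in the comparison of experiments [14]. By a *line* we mean a function $h(u)=\alpha+\beta e^u$. On a closed interval with no level in its interior, $r$ coincides with a line.

We say that $(P',Q')$ arises from $(P,Q)$ by an *update of agent $i$* if, for some kernel $f$,

$$P'(y)=\sum_{x,s}P(x)\ell_i(s\mid1)f(y\mid x,s),\qquad Q'(y)=\sum_{x,s}Q(x)\ell_i(s\mid0)f(y\mid x,s).$$

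The new distributions again have a common support. A minimum of sums is at least the sum of the minima, so their risk curve satisfies

$$r'(u)\geq\sum_{x,s}\min\{P(x)\ell_i(s\mid1),\,e^uQ(x)\ell_i(s\mid0)\}=\sum_s\ell_i(s\mid1)\,r(u-\lambda_i(s)).$$

The points $u-\lambda_i(s)$ lie in $[u-a_i,u+b_i]$, and every line satisfies $\sum_s\ell_i(s\mid1)h(u-\lambda_i(s))=h(u)$. This proves the first part of the next lemma. The second follows by taking for $h$ the line that equals $r$ on $[u-L,u+L]$.

**Lemma 1.** *Let $(P',Q')$ arise from $(P,Q)$ by an update of agent $i$.*

*(i) If $h$ is a line and $r\geq h$ on $[u-a_i,u+b_i]$, then $r'(u)\geq h(u)$.*

*(ii) If $(P,Q)$ has no level in $(u-L,u+L)$, then $r'(u)\geq r(u)$.*

### B. A Benchmark for Networks

Imagine a central agent with $m$ opinions who receives all $n$ signals in each period. The log-likelihood ratio of her observation ranges from $-B$ to $A$. By (3), her exponent is

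$$E_m^{\mathrm{center}}=\tfrac12(m-1)(A+B). \tag{4}$$

She can simulate a full lap of a relay in one step, so (4) is the limit that the Hellman–Cover theorem places on a relay. We now find how much of it the circle can attain.

## IV. Memoryless Updates with Finitely Many Opinions

### A. A Rule for Directed Circles

Our rules have *resting* opinions, which an agent normally just repeats, and *transit* opinions, which record the progress of a test.

A *run* from a resting opinion $\rho$ to a resting opinion $\rho'$ is a list of positions $(i_1,s_1),\ldots,(i_k,s_k)$, where $i_{j+1}=i_j+1$ and $s_j\in\mathcal S_{i_j}$. It may wind around the circle several times. When agent $i_1$ hears $\rho$, she opens the run with a specified probability. At position $j$ of an open run, agent $i_j$ compares her signal with $s_j$. If they differ, she states $\rho$ and the run ends. If they agree, she states a transit opinion reserved for that position, or states $\rho'$ if $j=k$. An open run thus succeeds with probability

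$$U(\theta)=\prod_{j=1}^k\ell_{i_j}(s_j\mid\theta).$$

Each agent needs at most one transit opinion for each position that she holds. We also allow an empty run, in which agent $1$ changes $\rho$ to $\rho'$ with the specified probability. In that case $U\equiv1$.

Let $m\geq3$, and let the arc $\mathcal J$ attain the maximum in (1). The whole circle has value $B-A\leq0$, so we may assume $|\mathcal J|<n$. We use the resting opinions $0$ and $1$, together with two runs.

- The *upward run*, from $0$ to $1$, starts just after $\mathcal J$ (anywhere if $\mathcal J$ is empty) and has $(m-2)n-|\mathcal J|$ positions. Each position prescribes a signal that maximizes its holder's $\lambda_i$. The run is opened with probability $\kappa\eta$.
- The *downward run*, from $1$ to $0$, passes once through $\mathcal J$. Each position prescribes a signal that minimizes its holder's $\lambda_i$. The run is opened with probability $\eta$.

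An agent in $\mathcal J$ holds $m-3$ upward positions and one downward position. Every other agent holds $m-2$ upward positions. Hence $m$ opinions suffice. All agents start at $0$, and an agent with a resting opinion guesses the state of that name. The success probabilities of the two runs satisfy

$$\log\frac{U_\uparrow(1)}{U_\uparrow(0)}+\log\frac{U_\downarrow(0)}{U_\downarrow(1)}=(m-2)A-\sum_{i\in\mathcal J}a_i+\sum_{i\in\mathcal J}b_i=\Gamma_m. \tag{5}$$

Fix $\kappa>0$ and let $\eta\to0$. Under $\mathbb P_\theta$, a relay regenerates whenever its downward run succeeds. Between regenerations it makes on average $1/U_\uparrow(\theta)$ upward attempts. Each lasts a bounded number of laps and follows a wait of $1/(\kappa\eta)+O(1)$ laps on average. The downward attempts are counted in the same way. Between regenerations, the expected numbers of times that a given agent states $0$, $1$ and a transit opinion in this relay are therefore

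$$\frac1{\kappa\eta\,U_\uparrow(\theta)}+O(1),\qquad \frac1{\eta\,U_\downarrow(\theta)}+O(1),\qquad O(1).$$

Apply the renewal-reward theorem to each of the $n$ relays. As $\eta\to0$, every agent's long-run frequency of transit opinions tends to zero, and her long-run odds of $1$ against $0$ tend to $\kappa U_\uparrow(\theta)/U_\downarrow(\theta)$. By (5), we can choose $\kappa$ so that these odds are $e^{\Gamma_m/2}$ in state $1$ and $e^{-\Gamma_m/2}$ in state $0$. Consequently,

$$E_m\geq\tfrac12\Gamma_m. \tag{6}$$

### B. The Matching Bound

We now show that no rule does substantially better. For an accurate rule, one lap must strictly lower a suitable risk curve throughout a long interval. By Lemma 1, each agent can lower the curve only near the levels of the opinion that she hears, and at most $m-2$ of these lie in the interval. The task is to show that, on average, a level heard by agent $i$ accounts for a length of only $a_i$, although it can affect a length of $a_i+b_i$.

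Let $m\geq2$ and fix $\Lambda$ with $0<\Lambda<E_m$. For $0\leq j\leq k\leq n$, write

$$a(j,k)=\sum_{j<i\leq k}a_i,\qquad b(j,k)=\sum_{j<i\leq k}b_i.$$

As in the cycle lemma [15], we rotate the labels so that the circle starts just after an index that minimizes the partial sums of $a_i-b_i$. The total $A-B$ is nonnegative, so all the new partial sums are nonnegative. Together with (1), this gives

$$a(0,k)\geq b(0,k),\qquad a(j,k)\geq b(j,k)-\Delta\qquad(0\leq j\leq k\leq n). \tag{7}$$

The first step cuts the circle open. It requires no irreducibility assumption on the rule.

**Lemma 2.** *There are pairs $(P_i,Q_i)$, $0\leq i\leq n$, with risk curves $r_i$ and sets of levels $\mathcal Z_i$, such that:*

*(a) for $i\in[n]$, pair $i$ arises from pair $i-1$ by an update of agent $i$;*

*(b) for $0\leq i<n$, the set $\mathcal Z_i$ has at most $m-2$ points in $(-\Lambda,\Lambda)$;*

*(c) $r_n(u)<r_0(u)$ for all $u\in(-\Lambda,\Lambda)$.*

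*Proof.* Put $\epsilon=1/(1+e^\Lambda)$, and take a rule whose error is less than $\epsilon$. For $0\leq i<n$ and $\delta\in(0,1)$, define

$$P_i(x)=\delta\sum_{t\geq0}(1-\delta)^t\,\mathbb P_1\{\mathbf x_{i,t}=x\},$$

where agent $0$ is agent $n$. Define $Q_i$ in the same way from $\mathbb P_0$. The two have the same support because the signals have full support.

For $1\leq i<n$, pair $i$ arises from pair $i-1$ through the kernel that returns $x_{i,0}$ with probability $\delta$ and otherwise follows $f_i$. Define pair $n$ by applying $f_n$ itself to pair $n-1$. Then (a) holds. Writing $\mathbb 1_x$ for the point mass at $x$, we also have

$$P_0=\delta\mathbb 1_{x_{n,0}}+(1-\delta)P_n,\qquad Q_0=\delta\mathbb 1_{x_{n,0}}+(1-\delta)Q_n. \tag{8}$$

When the Cesàro means of a bounded sequence converge, its Abel means converge to the same limit. We may therefore fix $\delta$ so small that, with $\mathcal X_i=g_i^{-1}(1)$,

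$$P_i(\mathcal X_i)>1-\epsilon,\qquad Q_i(\mathcal X_i)<\epsilon\qquad(0\leq i<n).$$

Since $1-\epsilon=e^\Lambda\epsilon$, some opinion in $\mathcal X_i$ has a level above $\Lambda$. Likewise, some opinion outside $\mathcal X_i$ has a level below $-\Lambda$. This proves (b).

For $|u|<\Lambda$, we have

$$r_0(u)\leq 1-P_0(\mathcal X_0)+e^uQ_0(\mathcal X_0)<\epsilon(1+e^u)\leq\min\{1,e^u\}.$$

On the other hand, (8) gives $r_0(u)\geq\delta\min\{1,e^u\}+(1-\delta)r_n(u)$. These two inequalities imply (c). ∎

Define the *charge* of an open interval $(u,v)$ between indices $j$ and $k$ by

$$N_{j,k}(u,v)=\sum_{\substack{j\leq i<k\\ \mathcal Z_i\cap(u,v)\neq\varnothing}}a_{i+1},$$

and write $N=N_{0,n}$. By Lemma 2(b), any family of disjoint open subintervals $\mathcal I$ of $(-\Lambda,\Lambda)$ satisfies

$$\sum_{\mathcal I}N(\mathcal I)\leq(m-2)A. \tag{9}$$

We will find such a family whose total charge is close to $2\Lambda$. The next lemma says that if the risk at $u$ falls, and no level above $u$ was close enough to cause this, then the gap below $u$ is charged at least its length.

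**Lemma 3.** *Let $0\leq j<k\leq n$ and $w\leq u$. If $r_k(u)<r_j(u)$ and $\mathcal Z_j$ has no point in $(w,u+b(j,k))$, then*

$$N_{j,k}(w-L,u+2L)>u-w.$$

*Proof.* Let $\mathcal I=(w-L,u+2L)$, and put $w_i=w+N_{j,i}(\mathcal I)$ for $j\leq i\leq k$. Suppose, for a contradiction, that $w_k\leq u$. Let $h$ be a line that equals $r_j$ on $[w,u+b(j,k)]$. We show by induction that

$$r_i\geq h\quad\text{on }[w_i,u+b(i,k)].$$

This holds for $i=j$. Assume it for some $i<k$, and take $v\in[w_{i+1},u+b(i+1,k)]$.

If $v\geq w_i+a_{i+1}$, then $[v-a_{i+1},v+b_{i+1}]$ is contained in $[w_i,u+b(i,k)]$. Lemma 1(i) gives $r_{i+1}(v)\geq h(v)$.

Otherwise $w_{i+1}\leq v<w_i+a_{i+1}$, which forces $\mathcal Z_i\cap\mathcal I=\varnothing$. Moreover $w\leq v<u+L$, so $(v-L,v+L)\subset\mathcal I$. Lemma 1(ii) gives $r_{i+1}(v)\geq r_i(v)\geq h(v)$.

At $i=k$ we obtain $r_k(u)\geq h(u)=r_j(u)$, a contradiction. ∎

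A gap can also be crossed from above, and at an agent with $b_i>a_i$ this is faster than the charge allows. However, Lemma 3 shows that a crossing which is not charged from below needs a level waiting for it at every earlier index. By (7), the charge for this wait covers the distance gained. The following lemma makes this precise, one gap of $\mathcal Z_0$ at a time.

**Lemma 4.** *Let $-\Lambda\leq p\leq\Lambda-3L$. There are $p'$ and $q$ with $p<p'<q\leq\Lambda$ for which one of the following holds:*

*(I) $(p,q)$ contains a point of $\mathcal Z_0$, and $N(p,p')+N(p',q)\geq q-p-6L$;*

*(II) $q=\Lambda$, and $N(p,p')+N(p',q)\geq q-p-6L-\Delta$.*

*Proof. Step 1: a shrinking interval.* Put $c_0=p+L$, and let $d_0$ be the least element of

$$\big(\mathcal Z_0\cap[c_0,\infty)\big)\cup\{\Lambda-2L\}.$$

Then $[c_0,d_0]$ is a nonempty subset of $(-\Lambda,\Lambda)$ on which $r_0$ equals a line $h$. For $i=1,\ldots,n$, let

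$$\mathcal U_i=\{u\in[c_{i-1},d_{i-1}]:r_i(u)<h(u)\},$$

and define the next endpoints as follows.

- If $\mathcal U_i$ has a point less than $c_{i-1}+a_i$, put $c_i=c_{i-1}+a_i$. Otherwise put $c_i=c_{i-1}$.
- If $\mathcal U_i$ has a point greater than $d_{i-1}-b_i$, choose such a point $u_i$, put $d_i=d_{i-1}-b_i$, and call $i$ a *drop*. Otherwise put $d_i=d_{i-1}$.

The intervals $[c_i,d_i]$ are nested, and

$$r_i\geq h\quad\text{on }[c_i,d_i]. \tag{10}$$

Indeed, if (10) holds at $i-1$, then Lemma 1(i) shows that $\mathcal U_i$ misses $[c_{i-1}+a_i,d_{i-1}-b_i]$. By the choice of the new endpoints, it then misses $[c_i,d_i]$.

Lemma 2(c) and (10) imply $c_n>d_n$. Put

$$v=\min\{c_n,d_0\},\qquad p'=v+L,\qquad w=v+2L.$$

Note that $c_0\leq v\leq d_0$ and $d_n\leq v$.

*Step 2: the charge of the lower interval.* Suppose that $c_i>c_{i-1}$. Then some $u\in\mathcal U_i$ lies in $[c_0,v]$, and $r_i(u)<h(u)\leq r_{i-1}(u)$. By Lemma 1(ii), $\mathcal Z_{i-1}$ meets $(u-L,u+L)$, which is contained in $(p,p')$. Summing over these $i$ gives

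$$N(p,p')\geq c_n-c_0\geq p'-p-2L. \tag{11}$$

*Step 3: the choice of $q$.* Call an index $j\geq0$ *vacant* if there is a drop greater than $j$ and, with $\tau$ the first such drop,

$$\mathcal Z_j\cap(w,u_\tau+b(j,\tau))=\varnothing.$$

Among $0$ and the drops, let $\sigma$ be the largest index such that no $j<\sigma$ is vacant. Put

$$q^*=d_\sigma+b(0,\sigma)+2L,\qquad q=\min\{q^*,\Lambda\}.$$

Since $d_\sigma\geq d_0-b(0,\sigma)$ and $d_0\leq\Lambda-2L$, we have $q\geq d_0+2L>p'$.

We claim that the indices from $\sigma$ onward contribute

$$N_{\sigma,n}(p',q)\geq d_\sigma-p'-2L. \tag{12}$$

If there is no drop after $\sigma$, then $d_\sigma=d_n\leq v$ and the right side is negative. Otherwise, let $\tau$ be the first drop after $\sigma$. By the maximality of $\sigma$, some $j$ with $\sigma\leq j<\tau$ is vacant. Since $d_{\tau-1}=d_\sigma$, we have $d_\sigma-L<u_\tau\leq d_\sigma$, and hence

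$$u_\tau-w>d_\sigma-p'-2L.$$

If $u_\tau<w$, the right side of (12) is again negative. Suppose that $u_\tau\geq w$. The point $u_\tau$ belongs to $[c_j,d_j]$, so (10) gives $r_\tau(u_\tau)<h(u_\tau)\leq r_j(u_\tau)$. Lemma 3 now yields $N_{j,\tau}(p',u_\tau+2L)>u_\tau-w$. As $u_\tau+2L\leq q$, this proves (12).

For the earlier indices, we claim that

$$\mathcal Z_j\cap\big(w,\ d_\sigma+L+b(j,\sigma)\big)\neq\varnothing\qquad(0\leq j<\sigma). \tag{13}$$

Such a $j$ is not vacant, and the first drop $\tau$ after it satisfies $\tau\leq\sigma$. Thus $\mathcal Z_j$ meets $(w,u_\tau+b(j,\tau))$. The claim follows from $u_\tau\leq d_\tau+L\leq d_\sigma+b(\tau,\sigma)+L$.

*Step 4: the charge of the upper interval.* Suppose first that $\mathcal Z_j$ meets $(p',q)$ for every $j<\sigma$. By (12) and (7),

$$N(p',q)\geq a(0,\sigma)+d_\sigma-p'-2L\geq q^*-p'-4L\geq q-p'-4L.$$

Add (11). If $q=\Lambda$, we obtain (II). If $q<\Lambda$, then $d_0<\Lambda-2L$, so $d_0$ is a point of $\mathcal Z_0$ in $(p,q)$ and we obtain (I).

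In the remaining case, let $j$ be the largest index below $\sigma$ for which $\mathcal Z_j$ misses $(p',q)$. By (13),

$$q<d_\sigma+L+b(j,\sigma)\leq d_\sigma+2L+b(j+1,\sigma)\leq q^*.$$

Hence $q=\Lambda$. The indices $j+1,\ldots,\sigma-1$ all contribute to $N(p',q)$, so (12) and (7) give

$$\begin{aligned}N(p',q)&\geq a(j+1,\sigma)+d_\sigma-p'-2L\\&\geq b(j+1,\sigma)-\Delta+d_\sigma-p'-2L\\&\geq q-p'-4L-\Delta.\end{aligned}$$

Adding (11) gives (II). ∎

Start at $p=-\Lambda$ and apply Lemma 4 repeatedly, each time replacing $p$ by $q$. Stop when (II) occurs or when $p>\Lambda-3L$. The resulting intervals are disjoint, so by Lemma 2(b), alternative (I) occurs at most $m-2$ times. Their total charge is therefore at least

$$2\Lambda-6(m-2)L-(6L+\Delta).$$

Comparison with (9) gives $2\Lambda\leq\Gamma_m+6(m-1)L$. Since $\Lambda<E_m$ was arbitrary, this and (6) establish the main result.

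**Theorem 1.** *Consider a directed circle of any length with two states, under the model of Section II. For every $m\geq3$,*

$$\frac{(m-2)A+\Delta}{2}\ \leq\ E_m\ \leq\ \frac{(m-2)A+\Delta}{2}+3(m-1)L.$$

For fixed $m$ and $L$, this determines $\epsilon_m$ up to a constant factor. An additive term of order $mL$ cannot be avoided in a statement that covers every $n$. Indeed, for $n=1$ and $a_1=b_1=L$, the value (3) exceeds $\Gamma_m/2$ by $mL/2$.

**Corollary 1.** *If all agents have the same signal structure and $m\geq3$ is fixed, then, as $n\to\infty$,*

$$\log(1/\epsilon_m)=\tfrac12(m-2)Ln+O(1).$$

**Remark 1.** *For $m\geq3$, Theorem 1 and (4) give*

$$\frac{E_m}{E_m^{\mathrm{center}}}\geq\frac{m-2}{2(m-1)}\geq\frac14.$$

*Thus the circle always keeps a constant share of the central exponent, whereas the convergence rate in [1] is a $1/n$ share of the central rate. For identical agents with $a_i=b_i$, the first inequality becomes an equality as $n\to\infty$. In that case more than half of the Hellman–Cover exponent is out of reach.*

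**Remark 2.** *The seating order can change the leading term. Let $0<\beta<L$. Give half of the agents binary signals with $(a_i,b_i)=(L,\beta)$, and the other half binary signals with $(a_i,b_i)=(\beta,L)$. Then $A=B=n(L+\beta)/2$. If the two types alternate, then $\Delta=L-\beta$ and $E_3=n(L+\beta)/4+O(L)$. If they sit in two blocks, then $\Delta=n(L-\beta)/2$ and $E_3=nL/2+O(L)$. For small $\beta$ and large $n$, reseating the same agents nearly doubles the exponent.*

**Remark 3.** *Three opinions are necessary for the error to vanish as the circle grows with $L$ fixed. If $m=2$ and $E_2>L$, take $\Lambda=L$. Lemma 2(b) and Lemma 1(ii) then give $r_n(0)\geq r_0(0)$, contrary to Lemma 2(c). Hence $E_2\leq L$, in line with the results for paths in [11], [13]. The agents must also behave differently from one another. If they share one signal structure, kernel, guessing map and initial opinion, then each relay is a time-invariant machine, and (3) limits their accuracy for every $n$.*

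### C. Rooted Trees and Hybrid Structures

The networks of [1] consist of a root circle with trees directed away from it. A rooted tree is the case in which the root updates her own previous opinion, and so forms a circle of length one. Define the error of such a network by (2), with the maximum taken over all its agents.

Agents outside the root circle do not influence it, so the optimal error of the network is at least that of its circle. Conversely, each of them can copy her neighbor's opinion and use her neighbor's guessing map. Her guesses are then delayed copies of those of an agent on the circle, and the delay does not affect (2). This gives the following.

**Corollary 2.** *The optimal error of a hybrid structure equals that of its root circle. In particular, Theorem 1 holds for it, with $A$, $\Delta$ and $L$ computed from the root circle alone. For a rooted tree, the exponent is the value (3) of its root.*

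### D. Generalization to Several States

Now let $K=|\Theta|\geq2$, and let $L$ be the largest absolute log-likelihood ratio of any signal between any two states. Put

$$R=\min_{\theta\neq\theta'}\ \sum_{i=1}^nD_{KL}\big(\ell_i(\cdot\mid\theta)\,\|\,\ell_i(\cdot\mid\theta')\big).$$

This is the minimum over $\theta$ of the rate $R^{\mathrm{circle}}(\theta)$ in [1]. It can be positive even if no agent can identify the state alone. Suppose that $m\geq2K+1$, and let $k=\lfloor(m-1)/K\rfloor-1$, so that $k\geq1$.

For each $\theta$, we first find a run of exactly $k$ laps, starting at agent $1$, whose success probability $U_\theta(\cdot)$ satisfies

$$\log\frac{U_\theta(\theta)}{U_\theta(\theta')}\geq kR-2(K-1)L\qquad(\theta'\neq\theta). \tag{14}$$

We use the standard rounding of a basic feasible solution. Consider the families of distributions $\pi_j$ on $\mathcal S_{i_j}$, $j\in[kn]$, such that for every $\theta'\neq\theta$,

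$$\sum_{j,s}\pi_j(s)\log\frac{\ell_{i_j}(s\mid\theta)}{\ell_{i_j}(s\mid\theta')}=k\sum_iD_{KL}\big(\ell_i(\cdot\mid\theta)\,\|\,\ell_i(\cdot\mid\theta')\big).$$

They form a polytope, which contains the family $\pi_j=\ell_{i_j}(\cdot\mid\theta)$. It is defined by nonnegativity and $kn+K-1$ equations, so a vertex has at most $kn+K-1$ nonzero coordinates. At a vertex, all but at most $K-1$ of the $\pi_j$ are therefore point masses. Replacing the others by arbitrary point masses changes each left side by at most $2(K-1)L$. The resulting signals satisfy (14).

Use one resting opinion for each state and one further resting opinion $*$, at which all agents start. The run for $\theta$ leads from $*$ to $\theta$. On hearing $*$, agent $1$ opens one of the $K$ runs, choosing the run for $\theta$ with probability proportional to $1/U_\theta(\theta)$. On hearing a state, she replaces it by $*$ with probability $\eta$. An agent whose opinion is a state guesses that state. Each agent needs at most $K+1+Kk\leq m$ opinions.

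Let $\theta'$ be the true state. After a relay is reset to $*$, the next state that it reaches is $\theta$ with probability proportional to $U_\theta(\theta')/U_\theta(\theta)$. This weight is $1$ for $\theta=\theta'$, and by (14) it is at most $e^{-kR+2(K-1)L}$ otherwise. The relay then stays at that state for $1/\eta+O(1)$ laps on average, while the mean time between such stays does not depend on $\eta$. Letting $\eta\to0$ in the renewal-reward theorem gives

$$\epsilon_m\leq(K-1)e^{-kR+2(K-1)L}.$$

In the other direction, a rule for $\Theta$ yields a rule for any pair of states, with no larger error, once guesses outside the pair are reassigned. Theorem 1 applies to this pair unless no signal distinguishes its two states, in which case the error is at least $1/2$. Writing $\Gamma_m(\theta,\theta')$ for the value of (1) for the pair, we have proved the following.

**Theorem 2.** *For a directed circle with $K$ states and $m\geq2K+1$, under the model of Section II,*

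$$kR-2(K-1)L-\log(K-1)\ \leq\ \log\frac1{\epsilon_m}\ \leq\ \frac12\min_{\theta\neq\theta'}\Gamma_m(\theta,\theta')+3(m-1)L+\log2.$$

Here $k\geq m/(3K)$ and $\Gamma_m(\theta,\theta')\leq(m-1)nL$. Suppose that $K$ and $L$ are fixed and that $R$ is at least a fixed positive multiple of $n$. Then $\log(1/\epsilon_m)$ is of order $mn$ for all large $n$, uniformly in $m\geq2K+1$.

## V. Concluding Remarks

Restricting memoryless agents to finitely many opinions replaces the exact learning of [1] by a positive long-run error. For two states, we determined this error on every directed circle, up to a factor that depends only on the number of opinions and the strength of a single signal. A rule with two resting opinions and two runs attains the optimum within that factor.

These results concern the long-run error of the worst agent. Our rules wait for rare runs of signals, and for identical agents the wait is exponential in $mn$. We have not determined how much accuracy must be given up to settle sooner. The exact exponent for three or more states also remains open.
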